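# SHARP LAGRANGE DUALITY FOR QUOTA IMPROVEMENT SETS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak $E$-optimal solutions of convex vector optimization problems with values in $\mathbb R^m$ or $L^\infty$, with $p$ inequality constraints and Slater's condition, for improvement sets that lie in no half-space. Suppose that no feasible point improves a solution in more than a fraction $\alpha$ of the objectives. We prove that, for some positive linear multiplier, no value of the Lagrangian improves it in more than a fraction $5(p+1)\alpha^{1/(p+1)}$. The bound is independent of the numbers of objectives and variables, one multiplier serves all such solutions, and the order is best possible for each fixed $p$. We deduce saddle point and duality theorems and, for problems bounded below, give a version for general improvement sets. For a continuum of objectives, compact convex images and an arbitrarily small extra tolerance, the best fraction is exactly $\max\{\alpha,\frac12(2\alpha)^{1/(p+1)}\}$ under equality constraints, and it is $1-p^{-1/2+o(1)}$ for simple majority under inequality constraints.

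2020 *Mathematics Subject Classification*: 90C29, 90C46, 52A35.

*Key words and phrases*: Improvement set, Weak $E$-optimal solution, Majority rule, Lagrange multiplier, Weak $E$-saddle point, Duality gap, Helly's theorem.

## 1. Introduction

Multiplier rules, saddle points and duality have been developed for many solution concepts of vector optimization. Zowe [1] treated ideal solutions in order complete lattices, Rong and Wu [2] treated approximate weak solutions, and Yang, Li and Wang [3] weakened convexity to near subconvexlikeness. Improvement sets were introduced by Chicco et al. [4], and extended by Gutiérrez, Jiménez and Novo [5], to handle such concepts together. Zhao, Yang and Peng [6] built a Lagrange theory for weak $E$-optimal solutions under near $E$-subconvexlikeness, and Gutiérrez [7] obtained related results with quasi interiors. In another direction, linear multipliers have been replaced by convex processes [8].

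The theory of [6] produces a nonzero linear functional that is bounded below on $E$. It therefore says nothing, even for linear programs, when $E$ lies in no half-space. A basic case is the following. Among $m$ objectives, call a change an improvement if it helps more than $k$ of them. The resulting solutions are the supermajority equilibria of social choice [9, 10], and similar counting rules are used in many-objective optimization [11]. If the objectives are scenarios and a tolerance $\varepsilon$ is allowed, they are the decisions that no competitor beats by more than $\varepsilon$ with probability above $k/m$. The value $k=m-1$ gives weak efficiency and $k=0$ gives ideal solutions. For the values in between, $E$ lies in no half-space and we know of no multiplier theorem. The duals of chance-constrained programs in [12] concern a different question, since they relax nonanticipativity constraints.

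We show that Lagrange duality survives for these sets with a loss in the quota, and we determine the loss. Let $p$ be the number of constraints.

1. For convex problems with Slater's condition, the quota $k$ becomes at most $5(p+1)k^{1/(p+1)}m^{p/(p+1)}$ (Theorem 4.2). For all $p$ and all $1\le k<m$, some linear program forces $\frac1{44}k^{1/(p+1)}m^{p/(p+1)}$ (Theorem 6.1).
2. If such a problem is also bounded below, then for each $\delta$ a single multiplier has the following property. Outside a fraction $\delta$ of the objectives, each Lagrangian value is matched, up to any positive tolerance, by a random feasible value with probability at least $c_p\delta^p$ (Theorem 4.3). This applies to all improvement sets at once, and the exponent $p$ is optimal.
3. For an atomless space of objectives, compact convex images and an arbitrarily small extra tolerance, we find the exact loss under equality constraints (Theorem 7.1). In the same setting, under inequality constraints, we find the loss for every majority quota up to a factor of order $\ln p$ (Theorem 8.1).

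The proofs replace separation by a Helly-type alternative theorem. The combination of Helly-type counting with linear programming duality follows Alon and Kleitman [13], and the colorful counting is that of Bárány [14]. Applying the minimax theorem and then estimating one voter at a time is an idea from the theory of stable lotteries; see [15]. Our main example uses the alternating moment curve familiar from Gale's lemma [16].

## 2. Preliminaries

Let $(\Omega,\Sigma,\nu)$ be a probability space, whose points are the objectives. Let $Y=L^\infty(\nu)$ and let $K$ be its cone of nonnegative functions. The uniform measure on $\{1,\dots,m\}$ gives $Y=\mathbb R^m$. Real numbers are identified with constant functions. Throughout,
$$Z=\mathbb R^p,\qquad P=\mathbb R^p_+,\qquad p\ge1,\qquad d=p+1,$$
and $\Delta_n$ is the set of probability vectors in $\mathbb R^n$.

**Definition 2.1** ([4, 5]). A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+K=E$.

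In that case also $\operatorname{int}E+K=\operatorname{int}E$. For maps $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ with nonempty values, consider
$$\text{(VP)}\qquad \min F(x)\quad\text{s.t.}\quad x\in C=\{x\in S\mid G(x)\cap(-P)\neq\varnothing\}.$$
Its *image* is $M=\bigcup_{x\in S}F(x)\times G(x)$. *Slater's condition* means that some $(\hat y,\hat z)\in M$ has $\hat z\in-\operatorname{int}P$.

A linear operator $T:Z\to Y$ is identified with a bounded measurable map $T:\Omega\to\mathbb R^p$ through $(Tz)(\omega)=\langle T(\omega),z\rangle$. The set $L^+$ of positive operators consists of the maps with values in $P$. The Lagrangian is $L(x,T)=F(x)+T(G(x))$, so that $L(S,T)=\{y+Tz\mid (y,z)\in M\}$.

**Definition 2.2.** Let $x_0\in C$ and $y_0\in F(x_0)$. As in [6], $(x_0,y_0)$ is a *weak $E$-optimal point* if $(y_0-\operatorname{int}E)\cap F(C)=\varnothing$. We call $T\in L^+$ an *$E$-multiplier at $y_0$* if
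$$(y_0-\operatorname{int}E)\cap L(S,T)=\varnothing .$$

When $0\in G(x_0)$, the last condition says that $(x_0,y_0)$ is weak $E$-optimal for the minimization of $L(\cdot,T)$ over $S$.

**Definition 2.3.** For $0\le\alpha<1$, the *quota set* is $E_\alpha=\{y\in Y\mid\nu(y>0)>\alpha\}$.

For every $\varepsilon\in K$, the set $\varepsilon+E_\alpha$ is an open improvement set. Weak $(\varepsilon+E_\alpha)$-optimality means that $\nu(y<y_0-\varepsilon)\le\alpha$ for all $y\in F(C)$.

**Definition 2.4.** (VP) is *convex* if $\operatorname{cl}(M+K\times P)$ is convex. Following [3], it is *nearly subconvexlike at* $\theta\in Y$ if $\operatorname{clcone}(M-(\theta,0)+K\times P)$ is convex.

A convex problem is nearly subconvexlike at every $\theta$. Put
$$V=\{y\mid (y,z)\in\operatorname{conv}M\text{ for some }z\le0\}\supset F(C).$$

**Lemma 2.1.** *Let (VP) satisfy Slater's condition and be nearly subconvexlike at $\theta$. Then, for $f\in K$,*
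$$\sup_{y\in V}\int_{\{y<\theta\}}f\,d\nu=\sup_{y\in F(C)}\int_{\{y<\theta\}}f\,d\nu .$$

*Proof.* Take $(y,z)\in\operatorname{conv}M$ with $z\le0$, let $\eta>0$, and put $A=\{y<\theta-\eta\}$. Moving slightly towards $(\hat y,\hat z)$ gives $(\tilde y,\tilde z)\in\operatorname{conv}M$ with $\tilde z\in-\operatorname{int}P$ and $\tilde y-\theta<-\eta/2$ on $A$.

By near subconvexlikeness, $(\tilde y-\theta,\tilde z)$ is a norm limit of points $s(y'-\theta+k,z'+q)$ with $s\ge0$, $(y',z')\in M$, $k\in K$ and $q\in P$. A sufficiently close point has $s>0$, $z'\le0$ and $y'<\theta$ on $A$. In particular $y'\in F(C)$. Now let $\eta\downarrow0$. ∎

We use the following published results.

- **Minimax theorem** [17]. Let $A$ be compact and convex, let $B$ be convex, and let $\phi:A\times B\to\mathbb R$ be affine in each variable and lower semicontinuous in the first. Then $\min_A\sup_B\phi=\sup_B\min_A\phi$.
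- **Colorful Helly theorem** (Lovász; see [14]). If each of $d$ finite families of convex sets in $\mathbb R^p$ has empty intersection, then some choice of one set from each family has empty intersection.
- **Sharp fractional Helly theorem** [18, 19]. Consider a finite family of at least $d$ convex sets in $\mathbb R^p$. If at most a fraction $q$ of its $d$-element subfamilies have empty intersection, then some point lies in at least a fraction $1-q^{1/d}$ of the sets.
- **Wagner–Welzl inequality** [20]. The convex hull of $d$ independent points with a common absolutely continuous law in $\mathbb R^p$ contains $0$ with probability at most $2^{-p}$.
- **Uniform law of large numbers** [21]. Empirical measures on a Euclidean space converge almost surely, uniformly over half-spaces.

## 3. An Alternative Theorem

**Lemma 3.1.** *Let $(H_j)_{j\in J}$ be a finite family of convex sets in $\mathbb R^p$, and let $c_j\ge0$. Call $\mathbf j=(j_1,\dots,j_d)\in J^d$ bad if $H_{j_1}\cap\dots\cap H_{j_d}=\varnothing$. Then there is $w\in[0,1]^J$ such that $w_{j_1}+\dots+w_{j_d}\ge1$ for every bad tuple, and*
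$$\Big(\sum_jc_jw_j\Big)^d\le\sum_{\mathbf j\text{ bad}}c_{j_1}\cdots c_{j_d}.$$

*Proof.* Let $\tau$ be the minimum of $\sum c_jw_j$ over all $w\ge0$ that satisfy the covering inequalities. Truncation gives a minimizer in $[0,1]^J$. By linear programming duality, there are weights $\lambda_{\mathbf j}\ge0$ on the bad tuples, with sum $\tau$, such that
$$\mu_k:=\sum_{\mathbf j}\lambda_{\mathbf j}\,|\{i\mid j_i=k\}|\le c_k\qquad(k\in J).$$
Given bad tuples $\mathbf j^1,\dots,\mathbf j^d$, the colorful Helly theorem gives positions $i_1,\dots,i_d$ for which $(j^1_{i_1},\dots,j^d_{i_d})$ is bad. Hence
$$\tau^d\le\sum_{\mathbf j^1,\dots,\mathbf j^d}\lambda_{\mathbf j^1}\cdots\lambda_{\mathbf j^d}\,\big|\{(i_1,\dots,i_d)\mid (j^1_{i_1},\dots,j^d_{i_d})\text{ is bad}\}\big|=\sum_{\mathbf k\text{ bad}}\mu_{k_1}\cdots\mu_{k_d}.$$
Since $\mu_k\le c_k$, the lemma follows. ∎

**Theorem 3.1.** *Let $Q\subset\mathbb R^p$ be a nonempty polytope, let $J$ be any nonempty set, and let $(u_j,z_j,f_j)\in Y\times Z\times K$ for $j\in J$. Put*
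$$H_j(\omega)=\{t\in Q\mid u_j(\omega)+\langle t,z_j\rangle\ge0\},\qquad B(\mathbf j)=\Big\{\omega\ \Big|\ \bigcap_{i=1}^dH_{j_i}(\omega)=\varnothing\Big\}.$$
*For each $a\ge0$, at least one of the following holds:*

(i) *some $\mathbf j\in J^d$ satisfies $\int_{B(\mathbf j)}f_{j_1}\cdots f_{j_d}\,d\nu>a$;*

(ii) *some measurable $T:\Omega\to Q$ satisfies $\int_{\{u_j+Tz_j<0\}}f_j\,d\nu\le d\,a^{1/d}$ for all $j\in J$.*

*Proof.* Fix bounded measurable representatives. The set $B(\mathbf j)$ is measurable, being the set where $\max_{t\in Q}\min_i(u_{j_i}+\langle t,z_{j_i}\rangle)<0$. Suppose that (i) fails.

Let $W$ consist of the families $(w_j)_{j\in J}$ in $Y$ with $0\le w_j\le1$ and $\sum_iw_{j_i}\ge1$ almost everywhere on $B(\mathbf j)$, for each $\mathbf j$. This set is convex, and it is compact in the product of the weak* topologies.

Let $\pi$ be a probability on $J$ with finite support $J_0$. For each $\omega$, apply Lemma 3.1 to $(H_j(\omega))_{j\in J_0}$ with $c_j=\pi_jf_j(\omega)$. Only finitely many covering polytopes occur, so an optimal vertex $w(\omega)$ can be chosen measurably. Put $w_j=1$ for $j\notin J_0$. Then $w\in W$, and Jensen's inequality gives
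$$\sum_j\pi_j\int f_jw_j\,d\nu\le\Big(\sum_{\mathbf j\in J_0^d}\pi_{j_1}\cdots\pi_{j_d}\int_{B(\mathbf j)}f_{j_1}\cdots f_{j_d}\,d\nu\Big)^{1/d}\le a^{1/d}.$$
By the minimax theorem, a single $w\in W$ satisfies $\int f_jw_j\,d\nu\le a^{1/d}$ for all $j$. Put $A_j=\{w_j\ge1/d\}$. Then $\int_{A_j}f_j\,d\nu\le d\,a^{1/d}$.

Let $\mathcal T_j$ be the set of measurable $T:\Omega\to Q$ with $u_j+Tz_j\ge0$ almost everywhere outside $A_j$. It is weak* compact in $Y^p$. Fix a finite set $J_0\subset J$. For almost every $\omega$, a tuple of indices from $\{j\in J_0\mid\omega\notin A_j\}$ has $\sum_iw_{j_i}(\omega)<1$, so the corresponding sets meet. By Helly's theorem, the polytope
$$Q\cap\bigcap\{H_j(\omega)\mid j\in J_0,\ \omega\notin A_j\}$$
is nonempty. Its point of least norm depends measurably on $\omega$, and defines an element of $\bigcap_{j\in J_0}\mathcal T_j$. By compactness, all the $\mathcal T_j$ have a common element, which satisfies (ii). ∎

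## 4. Lagrange Multiplier Theorems

Call $(\theta,f)\in Y\times Y$ an *$\alpha$-test* if $0\le f\le1$ and $\int_{\{y<\theta\}}f\,d\nu\le\alpha$ for all $y\in V$.

**Theorem 4.1.** *Let (VP) satisfy Slater's condition, let $\alpha\ge0$, and suppose that $(\theta_0,1)$ is an $\alpha$-test for some $\theta_0\in Y$. Then there is $T\in L^+$ such that*
$$\int_{\{\ell<\theta\}}f\,d\nu\le5d\,\alpha^{1/d}\tag{1}$$
*for every $\ell\in L(S,T)$ and every $\alpha$-test $(\theta,f)$.*

*Proof.* Lowering $\theta_0$ preserves the test property, so assume that $\theta_0=\hat y-R$ with a constant $R>0$. The set
$$Q=\{t\in P\mid R+\langle t,\hat z\rangle\ge0\}$$
is a polytope containing $0$. Let $J$ consist of all $(y,z,\theta,f)$ such that $(y,z)\in M$ and $(\theta,f)$ is an $\alpha$-test. To such an index attach the data $(y-\theta,z,f)$.

Take $d$ indices $(y^i,z^i,\theta^i,f^i)$, $1\le i\le d$, and let $B$ be their set in Theorem 3.1. Put $(y^0,z^0,\theta^0,f^0)=(\hat y,\hat z,\theta_0,1)$ and
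$$D=\Big\{\lambda\in\Delta_{d+1}\ \Big|\ \sum_{i=0}^d\lambda_iz^i\le0\Big\}.$$
This polytope does not depend on $\omega$. It is given by $2d$ inequalities in an affine space of dimension $d$, so it has at most $\binom{2d}d$ vertices. For $\lambda\in D$ we have $y^\lambda:=\sum\lambda_iy^i\in V$.

If $\omega\in B$, the system
$$t\ge0,\qquad y^i(\omega)-\theta^i(\omega)+\langle t,z^i\rangle\ge0\quad(0\le i\le d)$$
has no solution. By Farkas' lemma, $y^\lambda(\omega)<\sum\lambda_i\theta^i(\omega)$ for some $\lambda\in D$, and $\lambda$ can be taken to be a vertex. Then $y^\lambda(\omega)<\theta^i(\omega)$ for some $i$. Since $f^1\cdots f^d\le f^i$ for each $i$,
$$\int_Bf^1\cdots f^d\,d\nu\le\sum_{\lambda\text{ vertex}}\ \sum_{i=0}^d\int_{\{y^\lambda<\theta^i\}}f^i\,d\nu\le(d+1)\binom{2d}d\alpha\le5^d\alpha .$$
The last inequality holds for $d=2$, and follows in general from $(d+2)(4d+2)\le5(d+1)^2$. Thus alternative (i) of Theorem 3.1 fails for $a=5^d\alpha$, and (ii) gives (1). ∎

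**Theorem 4.2.** *Let (VP) satisfy Slater's condition, let $\alpha\ge0$, and suppose that*
$$\beta:=5(p+1)\,\alpha^{1/(p+1)}<1 .$$
*There is $T\in L^+$, depending only on (VP) and $\alpha$, with the following property. If $\varepsilon\in K$, the point $(x_0,y_0)$ is weak $(\varepsilon+E_\alpha)$-optimal, and (VP) is nearly subconvexlike at $y_0-\varepsilon$, then $T$ is an $(\varepsilon+E_\beta)$-multiplier at $y_0$.*

*Proof.* If there are no such $\varepsilon$ and $(x_0,y_0)$, take $T=0$. Otherwise, Lemma 2.1 shows that each corresponding pair $(y_0-\varepsilon,1)$ is an $\alpha$-test. Theorem 4.1 gives one $T$ with $\nu(\ell<y_0-\varepsilon)\le\beta$ for all these pairs and all $\ell\in L(S,T)$. ∎

**Remark 4.1.** For $\alpha=0$ we recover the multiplier theorem for ideal solutions [1] in the present setting. Theorem 4.2 shows that this theorem is stable under exceptions on sets of small measure.

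**Example 4.1.** The multipliers in [6] have the form $Tz=\langle\varphi,z\rangle k_0$ with $\varphi\in P$ and $k_0\in K$. For $p\ge2$ this form does not suffice. Split $\Omega$ into parts $\Omega_1,\dots,\Omega_p$ of equal measure. Let $S=[-1,1]^p$, $G(x)=x$, and $F(x)=-x_i$ on $\Omega_i$. The origin is weak $E_0$-optimal. Choose $j$ with $\varphi_j$ maximal, and put $x_j=-1$ and $x_i=1/p$ for $i\ne j$. Then $\langle\varphi,x\rangle\le0$, so $L(x,T)\le-1/p$ on a set of measure $1-1/p$.

The next theorem involves neither an improvement set nor an optimal point.

**Theorem 4.3.** *Let (VP) be convex and satisfy Slater's condition. Assume that $\sup_{y\in F(C)}\nu(y<-R)\to0$ as $R\to\infty$. Let $0<\delta<1$ and $\kappa=\delta^p/(6d)^d$. Then there is $T\in L^+$ such that, for all $\ell\in L(S,T)$ and $\eta>0$, there are $y_1,\dots,y_n\in F(C)$ and $\lambda\in\Delta_n$ with*
$$\sum_{i:\ y_i(\omega)<\ell(\omega)+\eta}\lambda_i\ \ge\ \kappa\tag{2}$$
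*for all $\omega$ outside a set of measure less than $\delta$.*

*Proof.* Put $\alpha=\kappa\delta$, so that $5d\alpha^{1/d}<\delta$. By Lemma 2.1, $(-R,1)$ is an $\alpha$-test for large $R$. Let $T$ be given by Theorem 4.1.

Fix $\ell$ and $\eta$. Put $\theta=\ell+\eta$ and $\mathcal F=\{f\mid0\le f\le1,\ \int f\,d\nu=\delta\}$. For $f\in\mathcal F$ the left side of (1) equals $\delta$, so $(\theta,f)$ is not an $\alpha$-test. By Lemma 2.1, some $y\in F(C)$ has $\int_{\{y<\theta\}}f\,d\nu>\alpha$.

The set $\mathcal F$ is convex and weak* compact. The minimax theorem therefore gives a convex combination $g=\sum\lambda_i1_{\{y_i<\theta\}}$, with $y_i\in F(C)$, such that $\int fg\,d\nu>\alpha$ for all $f\in\mathcal F$. If $A=\{g<\kappa\}$ had measure at least $\delta$, then $f=\delta1_A/\nu(A)$ would violate this. ∎

Say that $r_1,\dots,r_n\in Y$ *match* $r\in Y$ if, for some $\lambda\in\Delta_n$, we have $\sum_{i:r_i(\omega)\ge r(\omega)}\lambda_i\ge\kappa$ outside a set of measure less than $\delta$. For an improvement set $E$, let $E^{\delta}$ be the set of $r$ such that every family matching $r$ meets $\operatorname{int}E$. Then $E^\delta\subset E$ and $E^\delta+K=E^\delta$, so $E^\delta$ is an improvement set whenever it is nonempty.

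**Corollary 4.1.** *Under the assumptions of Theorem 4.3, its operator $T$ is an $E^\delta$-multiplier at $y_0$ for every improvement set $E$ with $E^\delta\neq\varnothing$ and every weak $E$-optimal point $(x_0,y_0)$.*

*Proof.* Suppose that $y_0-\ell\in\operatorname{int}E^\delta$ for some $\ell\in L(S,T)$. Then $y_0-\ell-\eta\in E^\delta$ for some $\eta>0$. By (2), this function is matched by functions $y_0-y_i$ with $y_i\in F(C)$. One of them lies in $\operatorname{int}E$, a contradiction. ∎

**Example 4.2.** Let $E=\{y\mid\int y^+d\nu>1\}$, so that weak $E$-optimality bounds the expected regret against every feasible point by $1$. If $y_0$ is such an optimal value and $A$ is the exceptional set in (2), then
$$\int_{\Omega\setminus A}(y_0-\ell-\eta)^+d\nu\le\frac1\kappa\sum_i\lambda_i\int(y_0-y_i)^+d\nu\le\frac1\kappa .\tag{3}$$
For other sets, such as $E=\operatorname{int}K$ with $\nu$ atomless, $E^\delta$ is empty. Thus Corollary 4.1 complements the multiplier theorem of [6] and does not contain it.

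## 5. Weak E-Saddle Points and Weak E-Duality

We use the notions of [6]. A pair $(x_0,T)\in S\times L^+$ is a *weak $E$-saddle point* if some $\ell_0\in L(x_0,T)$ satisfies
$$(\ell_0-\operatorname{int}E)\cap L(S,T)=\varnothing,\qquad(\ell_0+\operatorname{int}E)\cap L(x_0,L^+)=\varnothing .$$
Let $\Phi_E$ be the set of all $\ell$ such that, for some $T\in L^+$, we have $\ell\in L(S,T)$ and $(\ell-\operatorname{int}E)\cap L(S,T)=\varnothing$. A point $\bar\ell\in\Phi_E$ is a *weak $E$-optimal solution of the dual problem* if $(\bar\ell+\operatorname{int}E)\cap\Phi_E=\varnothing$.

**Theorem 5.1.** *Let $(x_0,y_0)$ and $T$ be as in Theorem 4.2 with $E'=\varepsilon+E_\beta$, or as in Corollary 4.1 with $E'=E^\delta$.*

(i) *If $F(x_0)=\{y_0\}$ and $G(x_0)\subset-P$, then $(x_0,T)$ is a weak $E'$-saddle point.*

(ii) *If $0\in G(x_0)$, then $y_0$ is a weak $E'$-optimal solution of the dual problem.*

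*Proof.* The complement of $\operatorname{int}E'$ is stable under subtraction of elements of $K$.

(i) Take $z_0\in G(x_0)$ and put $\ell_0=y_0+Tz_0\le y_0$. For $\ell\in L(S,T)$ we have $\ell_0-\ell\le y_0-\ell\notin\operatorname{int}E'$. For $\ell'\in L(x_0,L^+)$ we have $\ell'-\ell_0\le y_0-\ell_0\notin\operatorname{int}E'$.

(ii) Here $y_0\in L(S,T')$ for every $T'\in L^+$. Taking $T'=T$ shows that $y_0\in\Phi_{E'}$. The definition of $\Phi_{E'}$ then gives $\ell-y_0\notin\operatorname{int}E'$ for every $\ell\in\Phi_{E'}$. ∎

The duality gap can also be expressed through the probability of beating a target.

**Theorem 5.2.** *Let (VP) satisfy Slater's condition and be nearly subconvexlike at $\theta$. Put*
$$v=\sup_{y\in F(C)}\nu(y<\theta),\qquad v^*=\inf_{T\in L^+}\ \sup_{\ell\in L(S,T)}\nu(\ell<\theta).$$
*Then $v\le v^*\le5(p+1)v^{1/(p+1)}$.*

*Proof.* The first inequality holds because $y+Tz\le y$ when $z\le0$. By Lemma 2.1, $(\theta,1)$ is a $v$-test, so the second follows from Theorem 4.1. ∎

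## 6. Sharpness

Fix an even $n>2p$ and integers $1\le r\le N$. Give each $\omega$, measurably, a sign $\sigma(\omega)\in\{-1,1\}$ and $r$-element sets $A_1(\omega),\dots,A_n(\omega)\subset\{1,\dots,N\}$. Call a pair $(j,c)$ *active* at $\omega$ if $c\in A_j(\omega)$. Put $v_j=(-1)^j(j,j^2,\dots,j^p)$ for $1\le j\le n$. On $S=\{x\in\mathbb R_+^{n\times N}\mid\sum x_{jc}\le1\}$ define the linear maps
$$G(x)=\sum_{j,c}x_{jc}v_j,\qquad F(x)(\omega)=\sigma(\omega)\sum_{j,c}(-1)^jx_{jc}+R\Big(\sum_{j}\sum_{c\notin A_j(\omega)}x_{jc}-\sum_{i=1}^pG_i(x)\Big).$$

**Lemma 6.1.** *For sufficiently large $R$, the following hold.*

(i) *$0\in\operatorname{int}G(S)$. In particular, Slater's condition holds.*

(ii) *For each feasible $x$, there are a sign and $d$ pairs $(j,c)$ with distinct $j$ such that every $\omega$ with $F(x)(\omega)<0$ has this sign and has all these pairs active.*

(iii) *There is $\eta>0$ such that, for every operator $T$, positive or not, some $x\in S$ satisfies*
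$$\nu\big(L(x,T)<-\eta\big)\ge\Big(\frac12-\frac pn\Big)\frac rN .$$

*Proof.* A nonzero polynomial $q$ of degree at most $p$ has zeros in at most $p$ of the intervals $[1,2],[3,4],\dots,[n-1,n]$. Hence
$$(-1)^jq(j)<0\quad\text{for at least }n/2-p\text{ indices }j.\tag{4}$$

(i) By (4), no $t\neq0$ has $\langle t,v_j\rangle\ge0$ for all $j$. So the $v_j$ positively span $\mathbb R^p$.

(ii) Any $p$ of the $v_j$ are linearly independent. By compactness there is $\rho>0$ such that every $X\in\Delta_n$ with $\|\sum X_jv_j\|_1<\rho$ has at least $d$ coordinates not smaller than $\rho$. Take $R\ge N/\rho$.

By homogeneity, assume that $\sum x_{jc}=1$. Suppose that $G(x)\le0$ and $F(x)(\omega)<0$. Then $\sigma(\omega)\sum(-1)^jx_{jc}<0$, which determines $\sigma(\omega)$. Moreover, both $\|G(x)\|_1$ and the total weight of the inactive pairs are smaller than $1/R$. Hence there are $d$ pairs with distinct $j$, depending only on $x$, for which $x_{jc}\ge\rho/N\ge1/R$. They must be active at $\omega$.

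(iii) At the unit vector of an active pair $(j,c)$, the Lagrangian has the value $(-1)^jq_\omega(j)$, where
$$q_\omega(s)=\sigma(\omega)+\sum_{i=1}^p(T_i(\omega)-R)s^i .$$
By Farkas' lemma, an infeasible finite system of weak linear inequalities stays infeasible when it is slightly relaxed. There are finitely many subsystems of $(-1)^jq(j)\ge0$ with $q(0)=\pm1$. So for some $\eta>0$, (4) holds with $-\eta$ in place of $0$ whenever $q(0)=\pm1$. Thus, for each $\omega$, at least $(n/2-p)r$ of the $nN$ unit vectors have Lagrangian value below $-\eta$. Averaging proves (iii). ∎

**Theorem 6.1.** *Let $p\ge1$ and $1\le k<m$. There is a linear problem with $m$ objectives and $p$ constraints, satisfying Slater's condition, in which the origin is feasible and no feasible point improves it in more than $k$ objectives, and which has the following property. For every operator $T$, some Lagrangian value improves $F(0)=0$ in at least*
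$$\tfrac1{44}\,k^{1/(p+1)}m^{p/(p+1)}$$
*objectives.*

*Proof.* Take $n=4d$, $r=1$, $\sigma\equiv1$ and $N=\lceil10(m/k)^{1/d}\rceil\le11(m/k)^{1/d}$. A word in $\{1,\dots,N\}^n$ agrees in $d$ or more places with at most $\binom{4d}dN^{n-d}<10^dN^{n-d}\le (k/m)N^n$ words. So we can greedily choose $\lceil m/k\rceil$ words, any two of which agree in at most $p$ places.

Assign these words to the $m$ objectives, using each at most $k$ times. Let $A_j(\omega)$ consist of the $j$th letter of the word of $\omega$. By Lemma 6.1(ii), all objectives improved by a feasible point carry the same word. By Lemma 6.1(iii), some Lagrangian value improves at least $m/(4N)$ objectives. ∎

**Remark 6.1.** For $k=0$ there is no loss. Allowing a single exception in (VP) can already force order $m^{p/(p+1)}$ exceptions in the Lagrangian problem.

The next construction works for every improvement set.

**Theorem 6.2.** *Let $E$ be an improvement set, let $r_a\in K\setminus\operatorname{int}E$ for $a\in\{1,\dots,N\}^p$, and put $r=\max_ar_a$. There is a linear problem satisfying the assumptions of Theorem 4.3, with weak $E$-optimal point $(0,0)$, such that for all $T\in L^+$ and $\delta>0$ at least one of the following holds:*

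(i) *a sequence of Lagrangian values tends to $-\infty$ uniformly on a set of measure greater than $\delta$;*

(ii) *some Lagrangian value equals $-r$ outside a set of measure at most $pN\delta$.*

*Proof.* Choose $a(\omega)$ measurably with $r_{a(\omega)}(\omega)=r(\omega)$. For $s\in[0,1]$ and $x\in\mathbb R_+^{p\times N}$, put
$$G_i(s,x)=s-\sum_cx_{ic},\qquad F(s,x)(\omega)=-s\,r(\omega)+2\|r\|_\infty\sum_i\sum_{c\ne a_i(\omega)}x_{ic}.$$
Slater's condition holds and $F\ge-r$. If $(s,x)$ is feasible and $F(s,x)(\omega)<0$, then $x_{i,a_i(\omega)}>\frac12\sum_cx_{ic}$ for every $i$. This determines $a(\omega)$. Hence $-F(s,x)\le r_a$ for a single $a$, and $(0,0)$ is weak $E$-optimal.

Suppose that $\nu(a_i=c,\ T_i>0)>\delta$ for some $i$ and $c$. Letting $x_{ic}\to\infty$, with all other variables zero, gives (i). Otherwise $T=0$ outside a set of measure at most $pN\delta$, and $(s,x)=(1,0)$ gives (ii). ∎

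**Remark 6.2.** Take $E$ from Example 4.2, let $N\ge2$, and put $r_a=N^p1_{\Omega_a}$ for a partition of $\Omega$ into $N^p$ parts of equal measure. Let $\delta=1/(2pN)$. By Theorem 6.2, inequality (3) can hold for all $\ell$ and $\eta$ only if $\kappa\le4N^{-p}=4(2p\delta)^p$. So the exponent $p$ in Theorem 4.3 is optimal. Letting $N\to\infty$ shows that, without an exceptional set, no positive $\kappa$ works for all problems.

## 7. The Exact Quota for Equality Constraints

In this section and the next, $\nu$ is atomless and the image is norm compact and convex. We subtract $y_0-\varepsilon$ from $F$, so that the level to be beaten is $0$.

**Definition 7.1.** For $0\le\alpha<1$, let $\beta_p^{\le}(\alpha)$ be the infimum of the numbers $\beta$ with the following property. Whenever $\eta>0$ and a compact convex set $M\subset Y\times Z$ satisfies
$$\nu(y<0)\le\alpha\quad\text{for all }(y,z)\in M\text{ with }z\le0,$$
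there is $T\in L^+$ with $\nu(y+Tz<-\eta)\le\beta$ for all $(y,z)\in M$. Define $\beta_p^{=}(\alpha)$ in the same way, with $z=0$ in place of $z\le0$ and with $T$ unrestricted in sign.

Both numbers are at least $\alpha$. To see this, take $M=\{-s1_A\mid0\le s\le1\}\times[-1,1]^p$ with $\nu(A)=\alpha$.

Write $Q=P$ in the inequality case and $Q=\mathbb R^p$ in the equality case. A *finite model* consists of weights $(\nu_i)\in\Delta_m$ and a compact convex set $M\subset\mathbb R^m\times Z$ such that $\nu(y\le0):=\sum_{y_i\le0}\nu_i\le\alpha$ at every feasible point of $M$. For a Borel probability $\pi$ on $M$, put
$$\Psi(\pi)=\sum_i\nu_i\inf_{t\in Q}\pi\big(y_i+\langle t,z\rangle\le0\big).$$

**Lemma 7.1.** *If $\Psi(\pi)\le\beta$ for every finite model and every $\pi$, then the corresponding number in Definition 7.1 is at most $\beta$.*

*Proof.* Let $M$ and $\eta$ be as in Definition 7.1. By compactness, there is a finite partition $\Omega_1,\dots,\Omega_m$ whose conditional expectation $\Pi$ satisfies $\|y-\Pi y\|_\infty\le\eta/4$ on $M$. Put $y'=\Pi y+\eta/2$. Then $y<y'<y+\eta$, so the pairs $(y',z)$ form a finite model $M'$ with weights $\nu_i=\nu(\Omega_i)$.

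For $\mathbf t=(t_1,\dots,t_m)\in Q^m$, the function $\phi_{\mathbf t}(y',z)=\sum_i\nu_i1_{\{y'_i+\langle t_i,z\rangle\le0\}}$ is upper semicontinuous. Hence $\pi\mapsto\int\phi_{\mathbf t}\,d\pi$ is upper semicontinuous on the compact set of probabilities on $M'$. For $\beta'>\beta$, the minimax theorem gives a finite convex combination with $\sum_k\lambda_k\phi_{\mathbf t^k}\le\beta'$ on $M'$.

Split each $\Omega_i$ into pieces of measure $\lambda_k\nu_i$, and put $T=t_i^k$ on the $k$th piece. Then $\nu(y+Tz<-\eta)\le\nu(y'+Tz\le0)\le\beta'$. ∎

**Theorem 7.1.** *For $0\le\alpha<1$ and $p\ge1$,*
$$\beta_p^=(\alpha)=\max\Big\{\alpha,\ \tfrac12(2\alpha)^{1/(p+1)}\Big\},\qquad\beta_p^=(\alpha)\le\beta_p^\le(\alpha)\le4\alpha^{1/(p+1)} .$$

*Proof.* *Lower bounds.* Only $0<\alpha<1/2$ needs proof. In Lemma 6.1, take $\sigma,A_1,\dots,A_n$ independent and uniformly distributed, with $r/N\le(2\alpha)^{1/d}$. By (ii), every $x$ with $G(x)\le0$ satisfies $\nu(F(x)<0)\le\frac12(r/N)^d\le\alpha$. By (iii), both numbers in Definition 7.1 are at least $(\frac12-\frac pn)\frac rN$. Let $n\to\infty$ and $r/N\to(2\alpha)^{1/d}$.

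*Upper bounds.* For a random vector $(u,z)\in\mathbb R\times Z$, let $q$ be the probability that $d$ independent copies of the inequality $u+\langle t,z\rangle>0$ have no common solution in $Q$. Then
$$\inf_{t\in Q}\Pr\big(u+\langle t,z\rangle\le0\big)\le q^{1/d}.\tag{5}$$
Indeed, in a growing independent sample, the proportion of unsolvable $d$-element subsystems tends to $q$. Now apply the sharp fractional Helly theorem and the uniform law of large numbers.

Fix a finite model and a probability $\pi$. Consider first the inequality case, and let $q_i$ be the number $q$ for $(y_i,z)$. By linear programming duality, the system $y_i^k+\langle t,z^k\rangle>0$, $1\le k\le d$, has no solution in $P$ exactly when $\sum\lambda_ky^k_i\le0$ at some vertex of $\{\lambda\in\Delta_d\mid\sum\lambda_kz^k\le0\}$. There are at most $\binom{2p+1}p\le4^d$ vertices, and each gives a feasible point of $M$. Hence $\sum\nu_iq_i\le4^d\alpha$. By (5) and Jensen's inequality, $\Psi(\pi)\le4\alpha^{1/d}$.

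Now consider the equality case. Points with $z=0$ have $\nu(y\le0)\le\alpha$, whatever the $t_i$ are. By conditioning, it suffices to prove $\Psi(\pi)\le\frac12(2\alpha)^{1/d}$ when $\pi(z=0)=0$.

The set $\{(y,z)\in M\mid\nu(y\le0)>\alpha\}$ is compact and misses $\{z=0\}$. So $|z|>\rho$ on this set for some $\rho>0$, where $|\cdot|$ is the Euclidean norm. Let $(y,z)$ have law $\pi$. Let $\xi$ be independent of it and uniform on a ball about $0$, so small that $\tilde z=z+|z|\xi$ always satisfies $|\tilde z-z|\le\rho$. The law of $\tilde z$ is absolutely continuous. Let $q_i$ now be the number $q$ for $(y_i,\tilde z)$.

For $d$ independent copies, the system of objective $i$ is unsolvable exactly when some $\lambda\in\Delta_d$ satisfies
$$\sum_k\lambda_k\tilde z^k=0,\qquad\sum_k\lambda_ky_i^k\le0 .$$
Almost surely, the first condition has at most one solution $\lambda\in\Delta_d$, and this solution does not depend on $i$. By the Wagner–Welzl inequality, it exists with probability at most $2^{-p}$. When it exists, $|\sum\lambda_kz^k|\le\rho$, so the second condition holds for objectives of total weight at most $\alpha$. Therefore $\sum\nu_iq_i\le2^{-p}\alpha$.

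For fixed $t$ and $z$, rotation invariance shows that $\langle t,\tilde z\rangle$ and $\langle t+|t|\xi,z\rangle$ have the same law. Consequently,
$$\inf_t\pi\big(y_i+\langle t,z\rangle\le0\big)\le\inf_t\Pr\big(y_i+\langle t,\tilde z\rangle\le0\big)\le q_i^{1/d}.$$
Jensen's inequality gives $\Psi(\pi)\le(2^{-p}\alpha)^{1/d}=\frac12(2\alpha)^{1/d}$. Lemma 7.1 completes the proof in both cases. ∎

## 8. Majority Quotas under Inequality Constraints

By Theorem 7.1, a quota $\alpha\ge1/2$ suffers no loss under equality constraints. Under inequality constraints the answer is different. It rests on a Helly-type lemma in which the solvable subsystems may be much smaller than the dimension.

**Lemma 8.1.** *Let $p\ge2$ and $1\le N\le p$ be integers. Let $z$ be uniformly distributed on a finite list of vectors in $\mathbb R^p$, repetitions being allowed. Suppose that no convex combination of at most $N$ of these vectors lies in $-P$. Then some $t\in P$ satisfies*
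$$\Pr(\langle t,z\rangle>0)\ge\frac N{384\,p\ln^2(2p)} .$$

*Proof.* Put $\Lambda=\ln(2p)>5/4$. Every vector in the list has a positive entry. For $\tau\in\operatorname{int}P$, define
$$\zeta_i=\frac{\tau_iz_i}{\langle\tau,z^+\rangle},\qquad h_i(\tau)=\mathbb E\min(\zeta_i^-,1)-4\,\mathbb E\zeta_i^+-\frac{2\Lambda+1}N .$$
Note that $\sum_i\zeta_i^+=1$.

*Step 1: there is $\tau$ with $h(\tau)\le0$.* Let $D$ be the largest absolute value of an entry in the list, divided by the smallest positive entry. Put $\Gamma=2ND$. By Brouwer's theorem, some $\tau\in[1,\Gamma^p]^p$ equals the projection of $\tau-h(\tau)$ onto this box. Then $h_i>0$ implies $\tau_i=1$, and $h_i<0$ implies $\tau_i=\Gamma^p$.

Suppose that some $h_i>0$. Then one of the $p$ intervals $(\Gamma^{k-1},\Gamma^k]$, $1\le k\le p$, contains no coordinate of $\tau$. For this $k$, the set $I=\{i\mid\tau_i\le\Gamma^{k-1}\}$ is nonempty, and $h_i\ge0$ on $I$.

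Let $U$ be the event that $z_j\le0$ for all $j\notin I$. Outside $U$ we have $|\zeta_i|\le D/\Gamma\le1/N$ for $i\in I$. Hence $X_i=1_U\max(\zeta_i,-1)$ satisfies
$$\mathbb EX_i^-\ge4\,\mathbb EX_i^++2\Lambda/N\qquad(i\in I).$$
Since $e^x\le1+2x^+-x^-/2$ on $[-1,1]$, we get $\mathbb Ee^{X_i}\le e^{-\Lambda/N}$. So the sum of $X_i$ over $N$ independent samples is nonnegative with probability at most $1/(2p)$.

Choose a sample for which these sums are negative for all $i\in I$. At least one of its vectors lies in $U$. Add the sample vectors in $U$ with the weights $1/\langle\tau,z^+\rangle$. The result is negative on $I$ and nonpositive outside $I$, contrary to the hypothesis. Thus $h(\tau)\le0$, and summation gives
$$\mathbb E\sum_i\min(\zeta_i^-,1)\le4+\frac{p(2\Lambda+1)}N\le B:=\frac{6p\Lambda}N .\tag{6}$$

*Step 2: a random choice of $t$.* Let $u_1,\dots,u_p$ be independent and uniform on $(0,1)$. Put $\xi_i=1/u_i$ if $u_i\le1/(8B)$, and $\xi_i=0$ otherwise. Let $t_i=\tau_i\xi_i$.

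By (6), for at least half of the list the numbers $a_i=\min(\zeta_i^-,1)$ have sum at most $2B$. Fix such a vector $z$. Then $\Pr(\xi_i\zeta_i^->8B)=a_i/(8B)$, and these probabilities have sum at most $1/4$. Also,
$$\sum_i\mathbb E\big[\xi_i\zeta_i^-\,1_{\{\xi_i\zeta_i^-\le8B\}}\big]=\sum_ia_i\ln\frac1{a_i}\le2B\ln p+\frac1e\le2B\Lambda .$$
By Markov's inequality, $\sum_i\xi_i\zeta_i^-<8B\Lambda$ with probability at least $1/2$.

On the other hand, $\Pr(\xi_i\zeta_i^+\ge8B\Lambda)=\zeta_i^+/(8B\Lambda)$. Hence $\sum_i\xi_i\zeta_i^+\ge8B\Lambda$ with probability at least $1-e^{-1/(8B\Lambda)}\ge1/(16B\Lambda)$.

The two events involve disjoint sets of coordinates, so they are independent. Together they give $\langle t,z\rangle>0$. Averaging over the list, we find a $t$ that works for a fraction at least $1/(64B\Lambda)=N/(384p\Lambda^2)$. ∎

**Theorem 8.1.** *Let $p\ge2$, $1/2\le\alpha<1$ and $\gamma=1-\alpha$. Then*
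$$\min\Big\{\frac\gamma2,\ \frac{\sqrt{\gamma/p}}{800\ln(2p)}\Big\}\ \le\ 1-\beta_p^\le(\alpha)\ \le\ \min\big\{\gamma,\ 5\sqrt{\gamma/p}\big\}.$$
*In particular, $\beta_p^\le(1/2)=1-p^{-1/2+o(1)}$ as $p\to\infty$.*

*Proof.* *Left inequality.* Put $\Lambda=\ln(2p)$ and $N=\lceil\Lambda\sqrt{\gamma p}\,\rceil$. Then $N\le p$, because $\Lambda\le\sqrt{2p}$. Fix a finite model and a probability $\pi$, and let
$$M_1=\{(y,z)\in M\mid\nu(y>0)<\gamma/N\}.$$
If $\pi(M_1)\le1/2$, the choice $t=0$ gives $\Psi(\pi)\le1-\gamma/(2N)$.

Suppose that $\pi(M_1)>1/2$. A convex combination of at most $N$ points of $M_1$ has $\nu(y>0)<\gamma$, so it is not feasible. Apply Lemma 8.1 to a large sample from $\pi$ conditioned on $M_1$. By the uniform law of large numbers, some $t\in P$ has $\pi(\langle t,z\rangle>0)\ge N/(800p\Lambda^2)$. Using $st$ with $s\to\infty$ gives $\Psi(\pi)\le1-N/(800p\Lambda^2)$.

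Since $\Lambda\sqrt{\gamma p}\le N\le\max\{1,2\Lambda\sqrt{\gamma p}\}$, the left inequality follows from Lemma 7.1.

*Right inequality.* As $\beta_p^\le(\alpha)\ge\alpha$, we may assume that $\gamma p>25$. Put $n=\lceil2\sqrt{\gamma p}\,\rceil$, so that $10\le n\le3\sqrt{\gamma p}<p$. Let $y_1,\dots,y_p\in Y$ be independent, each equal to $2p$ with probability $4\gamma/n$ and to $-1$ otherwise. On $S=\{x\in P\mid\sum x_j\le1\}$, put
$$F(x)=\sum_jx_jy_j,\qquad G_i(x)=nx_i-\sum_jx_j .$$
The uniform vector is a Slater point.

A feasible $x$ with $\sum x_j=1$ has all $x_j\le1/n$. So at least $n/2$ of its coordinates are not smaller than $1/(2p)$. If $F(x)(\omega)<0$, then $y_j(\omega)=-1$ for all these $j$. By homogeneity, every feasible $x$ therefore satisfies
$$\nu(F(x)<0)\le(1-4\gamma/n)^{n/2}\le e^{-2\gamma}\le1-\gamma=\alpha .$$

Let $T\in L^+$. At the $j$th unit vector, the Lagrangian equals $y_j+nT_j-\sum_iT_i$. For each $\omega$, fewer than $n$ indices $j$ satisfy $nT_j(\omega)>\sum_iT_i(\omega)$. By averaging over $j$, some Lagrangian value is at most $-1$ outside a set of measure at most $4\gamma/n+n/p\le5\sqrt{\gamma/p}$. ∎

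## 9. Concluding Remarks

Quota improvement sets generally admit no linear scalarization, but they do have a Lagrange theory with linear multipliers. For convex problems with Slater's condition, the loss in the quota is controlled by the number of constraints alone, and it has exact order $\alpha^{1/(p+1)}$ for each fixed $p$.

Two quantitative questions are left open. We do not know whether the factor $p+1$ in Theorem 4.2 can be replaced by an absolute constant, as it can in the setting of Theorem 7.1. Nor do we know whether the logarithm in Theorem 8.1 is needed.
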